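# Transformers Simulate Solvable Automata by Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Ash, Goel, Krishnamurthy and Zhang proved that a Transformer of depth $O(n^2\log n)$ can simulate any solvable $n$-state semiautomaton, whatever the sequence length. Their proof imports a quantitative form of the Krohn-Rhodes theorem and then builds networks for direct, semidirect, wreath and cascade products. We give a short proof that uses none of these. The network keeps a list of candidate states at each position and strikes out one candidate at a time. Each elimination needs only modular prefix sums and lookups of the last marked position. The argument recovers every bound in the original theorem. It also reduces the embedding dimension and attention width from exponential to $O(n\log n)$, with one head per layer.

## 1 Introduction

A semiautomaton reads symbols $\sigma_1,\dots,\sigma_T$ and updates its state by the rule
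$$q_t=\delta(q_{t-1},\sigma_t).$$
Although this takes $T$ sequential steps, Liu et al. (2023) showed that Transformers can produce the whole state sequence with far fewer layers. They call such networks *shortcuts*. Their main result, Theorem 2 ("Transformer Krohn-Rhodes"), gives a shortcut of depth independent of $T$ for every *solvable* semiautomaton.

Their proof first decomposes the semiautomaton into a cascade of exponentially many components, and then simulates the components and their wiring. This leaves a natural question: *is the decomposition needed at all?* We show that it is not.

**Our contributions.**

- *A direct proof* (Theorem 1). Three short lemmas remove one candidate state from every position, and repeating them $n-1$ times finds the true state. The only structural fact used about solvable groups is that their composition factors have prime order.
- *Smaller networks.* Each position stores a constant number of maps between sets of size at most $n$. This improves all of the original width and norm bounds (Table 1).

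### 1.1 Related work

**Shortcuts through decomposition.** The circuit-complexity ancestor of the theorem is due to Barrington and Thérien (1988). Liu et al. obtain their depth bound by quoting a version of the theorem of Krohn and Rhodes (1965) with at most $n$ levels, which they take from Maler and Pnueli (1994). Later expressivity results also quote the Krohn-Rhodes theorem (Li et al., 2024; Grazzi et al., 2024). We know of no earlier proof of the polynomial depth bound that avoids it.

**Short proofs of Krohn-Rhodes.** Substituting a short proof of the decomposition does not by itself recover that bound. The local-divisor proof of Diekert, Kufleitner and Steinberg (2012) bounds the number of factors exponentially in the size of the monoid. The standard bound for the holonomy decomposition (Eilenberg, 1976) is exponential in $n$.

The closest argument to ours is the method of Zeiger (1967) and Ginzburg (1968), in the form given by Kern (2016, Section 4). It repeatedly tracks a state that the automaton is *not* in. This takes linearly many steps, but in that form it places no restriction on the permutation groups that arise.

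**Ideas we borrow.** Lemma 5 is the Zeiger-Ginzburg-Kern elimination step. Lemma 3 combines two classical devices:

- representatives for mutually reachable subsets, from holonomy theory (see Egri-Nagy and Nehaniv, 2015);
- the change of coordinates by coset representatives that underlies the embedding theorem of Krasner and Kaloujnine (1951).

The two attention patterns in Lemma 2 are adapted from Liu et al. and proved again here. Compiling a small language into layers follows Weiss et al. (2021).

The step we have not seen elsewhere is Lemma 4, which connects Lemmas 3 and 5. It applies the pairwise merging of parallel prefix circuits (Ladner and Fischer, 1980) to the number of subsets reachable from the current list.

## 2 Preliminaries

### 2.1 Semiautomata and solvability

Fix a finite semiautomaton $\mathcal A=(Q,\Sigma,\delta)$ and a start state $q_0$. We assume $n:=|Q|\ge2$, since the case of one state is trivial. Write $f_t:=\delta(\cdot,\sigma_t)$ and $[k]:=\{1,\dots,k\}$. Maps compose from right to left.

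The maps $\delta(\cdot,\sigma)$ generate the *transformation semigroup* $\mathcal T(\mathcal A)$. A *subgroup* of a semigroup is a subsemigroup that is a group. We call $\mathcal A$ *solvable* if every subgroup of $\mathcal T(\mathcal A)$ is solvable. Liu et al. phrase solvability in terms of cascades, and Appendix A checks that their hypothesis implies this one.

Put $M:=\mathcal T(\mathcal A)\cup\{\mathrm{id}\}$. Adjoining the identity adds at most a trivial subgroup.

### 2.2 Transformers

We use the model of Liu et al. (2023, Appendix A.4). Position $t\in[T]$ starts with a vector $x_t=E(\sigma_t)+P_t\in\mathbb R^d$. As in their theorem, there is one padding position, $t=0$.

A one-head layer first adds to $x_t$ the causal attention output
$$W_C^\top\sum_{s\le t}\alpha_{ts}W_V^\top x_s,\qquad \alpha_{ts}\propto\exp\langle W_Q^\top x_t,\,W_K^\top x_s\rangle,\qquad \sum_{s\le t}\alpha_{ts}=1.$$
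It then adds the output of a position-wise 3-layer ReLU MLP. The *attention width* is the larger of $d$ and the total head dimension. The *MLP width* is the size of the largest hidden layer.

The network *continuously simulates* $\mathcal A_{T,q_0}$ if a position-wise decoder recovers $q_1,\dots,q_T$ from its output, for every input in $\Sigma^T$.

## 3 Theory: shortcuts by elimination

**Theorem 1 (Constant-depth shortcuts; informal).** *One-head Transformers of depth $O(n^2\log n)$ simulate every solvable $n$-state semiautomaton at every length $T$, with the sizes in Table 1.*

| | Liu et al., Theorem 2 | Theorem 1 |
|---|---|---|
| Depth | $O(n^2\log n)$ | $O(n^2\log n)$ |
| Embedding dimension | $O(2^n\lvert\mathcal T(\mathcal A)\rvert)$ | $O(n\log n)$ |
| Attention width | $O(n2^n\lvert\mathcal T(\mathcal A)\rvert)$ | $O(n\log n)$ |
| MLP width | $n^{O(2^n)}+O(n2^n\lvert\mathcal T(\mathcal A)\rvert T)$ | $n^{O(n)}+O(nT)$ |
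| Largest weight | $6nT\log T+6\max\{n,\lvert\Sigma\rvert\}$ | $2nT$ |

*Table 1: The bounds in the full statement of the original theorem, and ours.*

The complete statement and proof are in Appendix B. Here is the idea.

Suppose each position $t$ holds a set $S_t$ of $k$ candidates for $q_t$, with $f_t(S_{t-1})\subseteq S_t$. Where this inclusion is strict, any candidate outside $f_t(S_{t-1})$ can be struck out. At every other step, $f_t$ is a bijection between the two lists, and the rejected candidate must be carried across it.

To do this in parallel, we *number the candidates so that all of these bijections preserve the numbers*. The construction has three steps.

- **Count** (Lemma 3). At steps that some input word can undo, the discrepancy between adjacent numberings lies in a solvable group. One prefix sum moves every such discrepancy one level down a composition series.
- **Halve** (Lemma 4). Each remaining bijective step lowers the number of sets reachable from the list. That number has $n$ binary digits, and one round of lookups per digit repairs all of these steps.
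- **Eliminate** (Lemma 5). Each position looks up the most recently rejected number and strikes out the candidate that bears it.

**Why is no product construction needed?** Each round overwrites the current numbering with a better one, and each elimination overwrites the current list. Earlier stages are never consulted again, so there are no component simulators to combine. This is also why the embedding dimension is small.

## 4 Conclusions and future work

Constant-depth shortcuts for solvable semiautomata follow from repeatedly renumbering and shortening a list of candidate states. Solvability enters only in the counting step.

**Future work.**

- *Depth.* The $n-1$ eliminations run one after another. Can they be overlapped?
- *Width.* The term $n^{O(n)}$ comes from lookup tables. For which semiautomata can it be made polynomial at the same depth?

# Appendix

## A Additional background: solvability

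Both facts in this section are classical. We include their proofs to keep the paper self-contained.

**Lemma 1 (Lifting a group).** *If a homomorphism maps a finite semigroup $U$ onto a group $G$, then it maps some subgroup of $U$ onto $G$.*

*Proof.* Take a minimal subsemigroup $V$ that maps onto $G$. For each $v\in V$, the subsemigroups $vV$ and $Vv$ of $V$ also map onto $G$. Hence $vV=Vv=V$ for all $v\in V$, so $V$ is a group. ∎

For nonempty $R\subseteq Q$, define the permutation group
$$G_R:=\{f|_R:\ f\in M,\ f(R)=R\}.$$
It is a homomorphic image of a subsemigroup of $M$. By Lemma 1, **if $\mathcal A$ is solvable, then so is every $G_R$.** This is the only consequence of solvability used in Appendix B.

**The cascade definition.** The rest of this section only matches our hypothesis with Definition 6 of Liu et al. That definition assumes that $\mathcal A$ is simulated, from every start state, by a cascade $\mathcal A'$ on $Q^{(1)}\times\dots\times Q^{(r)}$ of the following kind. Each letter, and hence each word, updates coordinate $i$ by a map determined by the earlier coordinates. This map is either constant or a member of a solvable group $\Gamma_i\le\mathrm{Sym}(Q^{(i)})$.

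Two nonempty words that act alike in $\mathcal A'$ act alike in $\mathcal A$, so $\mathcal T(\mathcal A')$ maps onto $\mathcal T(\mathcal A)$. By Lemma 1, it suffices to show that each subgroup $H$ of $\mathcal T(\mathcal A')$ is solvable.

The group $H$ acts faithfully on the image $X$ of its identity element. Let $H_i$ consist of the elements that preserve the first $i$ coordinates of every point of $X$, so that $H_0=H$ and $H_r=1$. For a prefix $a$ of length $i-1$, let $X_a$ be the set of $i$-th coordinates of points of $X$ beginning with $a$.

Then $H_{i-1}$ permutes each $X_a$, and $H_i$ is the common kernel of these actions. When $|X_a|\ge2$, the permutations are nonconstant, so they are restrictions of elements of $\Gamma_i$. Thus $H_{i-1}/H_i$ embeds in a product of solvable groups, and $H$ is solvable.

## B Proofs

### B.1 Useful definitions and lemmas: three instructions

A *program* keeps a constant number of registers, each of $O(n\log n)$ bits, at every position $t\in\{0,\dots,T\}$. Initially position $t\ge1$ holds $f_t$, and position $0$ holds a special symbol. Each instruction runs at all positions at once and is one of the following.

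- **Map.** Replace the registers at $t$ by a fixed function of their contents.
- **Fetch.** Given marks $m_t\in\{0,1\}$ with $m_0=1$, copy to position $t$ a specified register of the last position $s\le t$ with $m_s=1$.
- **Count.** Given $z_t\in\{0,\dots,n-1\}$ with $z_0=0$, write $(z_1+\dots+z_t)\bmod n!$ at position $t$.

With $O(1)$ instructions, every position $t\ge1$ can read a register of position $t-1$. Indeed, Count gives the parity of $t$, because $n!$ is even. Fetch once with the even positions marked and once with the odd positions and $0$ marked. Then keep the result for the parity opposite to that of $t$.

**Lemma 2 (One layer per instruction).** *A program with $L$ instructions is executed exactly by a depth-$L$, one-head Transformer. Its embedding dimension and attention width are $O(n\log n)$, its MLP width is $n^{O(n)}+O(nT)$, and its weights are at most $2nT$ in absolute value.*

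*Proof.* The vector at position $t$ consists of the $B=O(n\log n)$ register bits, $B$ scratch coordinates that are zero between layers, and the positional encoding
$$\big(1,\ t,\ \mathbf 1[t=0],\ \ln(T+1-t)\big).$$

*Attention.* The head writes to the scratch coordinates.

- For Map, it writes zero.
- For Fetch, use query $\ln(4T)$, key $s+(T+1)m_s$, and the register to be copied as the value. Among positions $s\le t$, the last marked one has the largest key by a margin of at least $1$. The others therefore have total weight at most $T/(4T)$. So each output coordinate is within $1/4$ of the desired bit.
- For Count, use query $\ln(T+1-t)$, key $\mathbf 1[s=0]$, and value $z_s$. The value is a linear function of the bits of $z_s$, with coefficients below $n$. The softmax denominator is $(T+1-t)+t=T+1$. With output weight $T+1$, the head writes exactly $z_1+\dots+z_t$.

*MLP.* In each case the new register contents are a function of an integer vector $y$, and the position holds a vector $v$ with $\|v-y\|_\infty\le1/4$. Here $y$ ranges over a set $Y$, which is either $\{0,1\}^b$ with $b\le B$ or $\{0,\dots,(n-1)T\}$. For each $a\in Y$,
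$$\mathbf 1[y=a]=\Big(1-4\sum_i\big[(v_i-a_i-\tfrac12)_++(a_i-v_i-\tfrac12)_+\big]\Big)_+ ,$$
since the sum is $0$ if $y=a$ and at least $1/4$ otherwise. Two hidden layers, of width $O(B2^B)$ or $O(nT)$, compute all of these indicators. Each new bit is a sum of some of them.

The scratch coordinates and the bits being overwritten are nonnegative. With $O(B)$ more units, we pass them unchanged through both hidden layers and subtract them at the output. This erases them from the residual stream.

Every weight, bias and encoding entry has absolute value at most $\max\{4,\ln(4T),T+1,nT\}\le2nT$. ∎

### B.2 Proof of Theorem 1: constant-depth shortcuts via elimination

**Theorem 1 (Constant-depth shortcuts).** *Let $\mathcal A$ be a solvable semiautomaton with $n\ge2$ states, let $q_0\in Q$, and let $T\ge1$. Then $\mathcal A_{T,q_0}$ is continuously simulated by a one-head Transformer with depth $O(n^2\log n)$, embedding dimension and attention width $O(n\log n)$, MLP width $n^{O(n)}+O(nT)$, and weights at most $2nT$ in absolute value.*

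A *shortlist of size $k$* is a sequence $S_0,\dots,S_T$ of $k$-element subsets of $Q$ such that
$$q_0\in S_0,\qquad f_t(S_{t-1})\subseteq S_t\quad(1\le t\le T).$$
By induction, $q_t\in S_t$ for all $t$. A step $t\ge1$ is *tight* if $f_t(S_{t-1})=S_t$.

A *numbering* is a sequence of bijections $u_t:[k]\to S_t$. Its *error* at a tight step is
$$e_t:=u_t^{-1}f_tu_{t-1}\in\mathrm{Sym}(k).$$
At all other positions, set $e_t:=1$. Tightness and errors depend only on positions $t-1$ and $t$, so they can be computed with $O(1)$ instructions.

To *renumber* by permutations $c_t\in\mathrm{Sym}(k)$ is to replace each $u_t$ by $u_tc_t$. At a tight step, the error then becomes
$$c_t^{-1}e_tc_{t-1}.\tag{1}$$

For nonempty $S\subseteq Q$, let
$$MS:=\{f(S):f\in M\},\qquad h(S):=|MS|<2^n.$$
Call $S$ and $S'$ *equivalent* if $MS=MS'$, that is, if each is the image of the other under an element of $M$. At a tight step we have $MS_t\subseteq MS_{t-1}$. So $h(S_t)\le h(S_{t-1})$, with equality exactly when the two sets are equivalent. A tight step with equality is called *reversible*.

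#### B.2.1 Counting repairs the reversible steps

**Lemma 3.** *Given a shortlist, $O(n\log n)$ instructions compute a numbering with $e_t=1$ at every reversible step.*

*Proof.* In each equivalence class of $k$-sets, fix a representative $R$ and identify it with $[k]$, so that $G_R\le\mathrm{Sym}(k)$. For each $S$ in the class, fix a bijection $u_S:R\to S$ that is the restriction of an element of $M$. Write $R_t$ for the representative of $S_t$, and start with $u_t:=u_{S_t}$.

At a reversible step, $R_t=R_{t-1}$. Choose a bijection $v:S_t\to R_t$ that is the restriction of an element of $M$. Then
$$e_t=(vu_t)^{-1}(vf_tu_{t-1})\in G_{R_t},$$
since both maps in parentheses lie in $G_{R_t}$.

Each $G_R$ is solvable, and its order divides $n!$. So it has a series
$$G_R=G_R^0\trianglerighteq G_R^1\trianglerighteq\dots\trianglerighteq G_R^\ell=1$$
whose factors are cyclic of order at most $n$. Padding with trivial factors gives all of these series a common length $\ell\le\log_2n!$.

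Suppose that $e_t\in G_{R_t}^i$ at every reversible step. For each $R$, fix $g_R\in G_R^i$ whose coset generates $G_R^i/G_R^{i+1}$. At a reversible step, let $z_t\in\{0,\dots,n-1\}$ be least with
$$e_t\in g_{R_t}^{z_t}\,G_{R_t}^{i+1}.$$
Elsewhere let $z_t:=0$. Use Count to obtain $N_t:=(z_1+\dots+z_t)\bmod n!$, and renumber by $c_t:=g_{R_t}^{N_t}$.

At a reversible step, $c_{t-1}$ and $c_t$ are powers of the same element $g$, and $g^{n!}=1$. By (1), the new error is congruent modulo $G_{R_t}^{i+1}$ to
$$g^{-N_t+z_t+N_{t-1}}=1.$$
Thus $O(1)$ instructions take us from $i$ to $i+1$. After $\ell$ rounds, the errors at all reversible steps are trivial. ∎

#### B.2.2 Halving repairs the other tight steps

**Lemma 4.** *Given a numbering with $e_t=1$ at every reversible step, $O(n)$ instructions compute a numbering with $e_t=1$ at every tight step.*

*Proof.* We maintain nonnegative integers $h_t$ with the following property:
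$$\text{at every tight step, } h_t\le h_{t-1},\text{ and } e_t=1\text{ if } h_t=h_{t-1}.\tag{2}$$
By hypothesis, (2) holds for $h_t:=h(S_t)$.

In one round, mark position $0$ and every $t\ge1$ with $h_t\ne h_{t-1}$. Let $s(t)$ be the last marked position that is at most $t$. Fetch $e_{s(t)}$ and renumber by
$$c_t:=\begin{cases}e_{s(t)}&\text{if }h_t\text{ is even},\\ 1&\text{if }h_t\text{ is odd}.\end{cases}$$
Then replace every $h_t$ by $\lfloor h_t/2\rfloor$.

The inequality in (2) is preserved. For the second condition, consider a tight step whose old values satisfy $\lfloor h_t/2\rfloor=\lfloor h_{t-1}/2\rfloor$. There are two cases.

- If $h_t=h_{t-1}$, then $e_t=1$. Also $t$ is unmarked, so $c_t=c_{t-1}$.
- Otherwise $h_t$ is even and $h_{t-1}=h_t+1$ is odd. Then $t$ is marked, so $c_t=e_t$ and $c_{t-1}=1$.

In both cases the new error (1) is trivial, so (2) is preserved. After $n$ rounds every $h_t$ is zero, and (2) gives the conclusion. ∎

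#### B.2.3 Eliminating a candidate

**Lemma 5.** *Given a shortlist of size $k\ge2$ and a numbering with $e_t=1$ at every tight step, $O(1)$ instructions compute a shortlist of size $k-1$.*

*Proof.* Mark position $0$ and all steps that are not tight. Let $j_0\in[k]$ be least with $u_0(j_0)\ne q_0$. At a marked $t\ge1$, let $j_t\in[k]$ be least with $u_t(j_t)\notin f_t(S_{t-1})$. At each unmarked position, fetch $j_t$ from the last marked one. Put
$$S'_t:=S_t\setminus\{u_t(j_t)\}.$$

Then $q_0\in S'_0$. At a marked step, $f_t(S'_{t-1})\subseteq f_t(S_{t-1})\subseteq S'_t$. At an unmarked step, $j_t=j_{t-1}$ and $f_tu_{t-1}=u_t$, so $f_t(S'_{t-1})=S'_t$. ∎

#### B.2.4 Completing the proof

Start with the shortlist $S_t=Q$, and apply Lemmas 3, 4 and 5 for $k=n,n-1,\dots,2$. The result is a shortlist of size one. Hence $S_t=\{q_t\}$, and the decoder reads off $q_t$.

The program has $O(n^2\log n)$ instructions, and its tables depend only on $\mathcal A$ and $q_0$. Registers are reused between rounds. At any time, a position stores a constant number of objects, each a subset of $Q$, a map between sets of size at most $n$, or an integer at most $\max\{2^n,n!\}$. Each of these takes $O(n\log n)$ bits, so Lemma 2 gives the required Transformer. ∎

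These bounds imply the original ones in Table 1. In particular, $2nT\le6nT\log T+6n$ for every $T\ge1$.

**Remark (Quadratic depth).** The proof gives depth $O(n(\ell+n))$, where $\ell$ is the largest composition length of a group $G_R$. Dixon (1967) proved that a solvable permutation group of degree $k$ has order at most $24^{(k-1)/3}$. Hence $\ell=O(n)$, and the same construction has depth $O(n^2)$. Theorem 1 does not rely on this result.
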